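# Unconstrained Private GLMs in Infinite Dimensions: Tight Rates via Private Coordinate Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Steinke, Thakkar and Thakurta showed that $(\varepsilon,\delta)$-differentially private gradient descent fits an unconstrained convex generalized linear model (GLM) with excess risk $O(\sqrt{r\log(1/\delta)}/(\varepsilon n))$ in every finite dimension. Here $r$ is the rank of the $n$ feature vectors. We determine how much of this guarantee survives in the infinite-dimensional space $\ell_2$, when the released model must itself belong to $\ell_2$.

For convex $1$-Lipschitz losses, features and comparators of norm at most one, $\varepsilon\le1$ and $\delta\le\min\{n^{-2},10^{-4}\}$, we prove that the minimax excess empirical risk is
$$
\Theta\left(\min\left\{1,\ \frac{\sqrt r\,\log(1/\delta)}{\varepsilon n},\ \sqrt{\frac{\log(1/\delta)}{\varepsilon n}}\right\}\right).
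$$
The minimax excess population risk is the same plus $\Theta(1/\sqrt n)$. Thus private learning remains possible in infinite dimensions, but the dimension-independent bounds do not pass to the limit: $\sqrt{\log(1/\delta)}$ must be replaced by $\log(1/\delta)$.

The optimal algorithm releases a model with at most $(\varepsilon n/\log(1/\delta))^2$ nonzero coordinates in expectation, although neither the features nor the comparator are assumed sparse. Finally, we show that pure private, Rényi private and rotation-equivariant private algorithms all have constant worst-case error in $\ell_2$.

## 1 Introduction

The cost of differential privacy in convex empirical risk minimization (ERM) depends on where the model is allowed to lie. If it must lie in the unit ball of $\mathbb R^p$, the error grows as $\sqrt p$, even for linear losses [Bassily et al., 2014]. If it may be any vector of $\mathbb R^p$, then for GLMs the dimension disappears [Jain and Thakurta, 2014]. Song et al. [2021] showed that differentially private gradient descent (DP-GD) pays only for the rank $r$ of the features. Arora et al. [2022] settled the high-rank regime up to logarithmic factors. For unit-norm features and comparators, the resulting upper bound is
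$$
O\left(\min\left\{1,\ \frac{\sqrt{r\log(1/\delta)}}{\varepsilon n},\ \frac{\log^{1/4}(1/\delta)}{\sqrt{\varepsilon n}}\right\}\right)\qquad\text{for every finite }p. \tag{1}
$$

Since $p$ does not appear in (1), the natural strengthening is to take $p=\infty$. Song et al. allow the features to be values of a feature map, and the feature maps of many kernels are infinite-dimensional. However, the algorithms behind (1) spread randomness over every coordinate. In the limit, the output of DP-GD is almost surely not square-summable.

Work on private kernel methods has gone around this difficulty in several ways. One can use random features [Chaudhuri et al., 2011], assume some access to test points [Jain and Thakurta, 2013], or add a Gaussian process whose sample paths leave the Hilbert space [Hall et al., 2013]. Chen et al. [2025] observe a related growth of the model norm in private linear regression, and turn to improper estimators. Li et al. [2022] relax the rank assumption, but still add isotropic noise in finite dimensions. To our knowledge, it was not known whether a private algorithm can return an *element of the space* with nontrivial error for arbitrary bounded features.

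In this work we show that it can, and that it cannot attain (1). Our upper and lower bounds match up to absolute constants in $n$, $r$, $\varepsilon$ and $\delta$.

### 1.1 Our Contributions

All results concern convex $1$-Lipschitz losses, with features and comparators of norm at most one. For $(\varepsilon,\delta)$-privacy we assume $\varepsilon\le 1$ and $\delta\le\min\{n^{-2},10^{-4}\}$. We write
$$
\Lambda=\ln(1/\delta),\qquad \kappa=\frac{\Lambda}{\varepsilon n},\qquad \alpha=\min\{1,\ \sqrt r\,\kappa,\ \sqrt\kappa\}. \tag{2}
$$

**Sparse private models in $\ell_2$:** In Section 3.1 we give an algorithm that, given a bound $r$ on the rank, has excess empirical risk $O(\alpha)$. Its output has at most $\kappa^{-2}$ nonzero coordinates in expectation. It applies to any separable Hilbert space with a public orthonormal basis. The guarantee appears to be new in $\mathbb R^p$ as well. Standard private methods with sparse outputs assume a sparse or $\ell_1$-bounded target and pay factors of $\log p$ [Talwar et al., 2015; Cai et al., 2020]. We assume only a Euclidean bound and pay nothing for $p$. With sample splitting, the algorithm has excess population risk $O(\alpha+1/\sqrt n)$.

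The algorithm privately samples a finite set of coordinates and runs DP-GD on them. The sampling step combines precision and priority sampling [Andoni et al., 2011; Duffield et al., 2007] with noisy thresholding over an unknown domain [Korolova et al., 2009; Gopi et al., 2020]. Two further ingredients give the exact power of $\Lambda$. Each example is down-weighted as it influences more tests, in the spirit of individual privacy accounting [Feldman and Zrnic, 2021]. The noise is tailored to a joint $\ell_2$ and $\ell_4$ sensitivity bound, drawing on generalized Gaussian and bounded-noise mechanisms [Ganesh and Zhao, 2021; Dagan and Kur, 2022].

**A matching lower bound:** In Section 3.2 we show that every private algorithm with outputs in $\ell_2$ has excess risk $\Omega(\alpha)$. This holds for the absolute loss, on data that a unit vector fits exactly. The error at $p=\infty$ therefore exceeds the supremum of the errors over finite $p$ by an unbounded factor. For example, if $r=1$ and $\delta=e^{-\varepsilon n}$ is in the range above, then (1) is $O(1/\sqrt{\varepsilon n})$, while the error in $\ell_2$ is constant. The same lower bound holds in $\mathbb R^p$ for algorithms with expected support size at most $k$, provided $p\ge k/\delta$.

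Our instances use standard basis vectors as features, as do those of Song et al. [2021] and Arora et al. [2022]. By (1), no argument that fixes a finite dimension in advance can prove the bound for $\ell_2$. We choose the coordinates using Ramsey's theorem, following the approach of Alon et al. [2019] to the impossibility of privately learning thresholds (see also Bun et al. [2015]).

**Two necessary features of the algorithm:** Our algorithm needs $\delta>0$ and depends on a choice of basis. In Section 3.3 we show that neither can be avoided.

## 2 Preliminaries

**Generalized linear models:** A data set is $D=((x_i,y_i))_{i\le n}$, with $x_i\in\ell_2$, $\|x_i\|_2\le1$ and $y_i\in\mathbb R$. Its *rank* is the dimension of the span of the $x_i$. The loss $\ell(\cdot\,;y)$ is convex and $1$-Lipschitz, and
$$\mathcal L(\theta;D)=\frac1n\sum_{i=1}^n\ell(\langle\theta,x_i\rangle;y_i).$$
The *excess empirical risk* of a random $\theta^{\rm priv}\in\ell_2$ is
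$$\mathbb E\,\mathcal L(\theta^{\rm priv};D)-\inf_{\|\theta^*\|_2\le1}\mathcal L(\theta^*;D).$$
Excess population risk is defined likewise for i.i.d. data. The rank of a distribution is the dimension of the span of the support of its features, and may be infinite. Other Lipschitz constants and radii follow by scaling.

The output must have finite norm, but no uniform bound on its norm is imposed. We identify $\mathbb R^p$ with the span of the first $p$ standard basis vectors $e_1,\dots,e_p$.

**Definition 2.1 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$, whenever $D'$ is obtained from $D$ by replacing one example.

**Standing assumptions:** Throughout, $n\ge2$, $0<\varepsilon\le1$, $0<\delta\le\min\{n^{-2},10^{-4}\}$ and $r\in\{1,2,\dots,\infty\}$. In particular $\Lambda>9$. The letter $C$ denotes absolute constants.

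**Standard facts:** We use the following.

1. *Group privacy.* For data sets differing in at most $m$ examples, an $(\varepsilon,\delta)$-DP algorithm satisfies Definition 2.1 with parameters $(m\varepsilon,me^{m\varepsilon}\delta)$.
2. *Gaussian composition* [Bun and Steinke, 2016]. Answering $T$ adaptive queries of $\ell_2$-sensitivity $\Delta$ with noise $\mathcal N(0,\sigma^2I)$ is $(\rho+2\sqrt{\rho\ln(1/\delta')},\delta')$-DP for all $\delta'\in(0,1)$, where $\rho=T\Delta^2/(2\sigma^2)$.
3. *John's theorem.* A normed space of dimension at most $r$ has a Hilbert norm $|\cdot|$ with $\|v\|\le|v|\le\sqrt r\,\|v\|$.
4. *Hilbert's inequality* [Hardy et al., 1952]. For finite real sequences, $\big|\sum_{u\ne v}f_ug_v/(u-v)\big|\le\pi\|f\|_2\|g\|_2$.

## 3 Tight Excess Risk for Convex GLMs in $\ell_2$

### 3.1 Upper Bound via Private Coordinate Sampling

**Theorem 3.1.** *Under the standing assumptions, for every convex $1$-Lipschitz loss and every $r$ there is an algorithm with the following properties.*

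1. *It is $(\varepsilon,\delta)$-DP on all data sets, of any rank.*
2. *Its output has at most $\kappa^{-2}$ nonzero coordinates in expectation. These lie in the union of the supports of the features.*
3. *On every data set of rank at most $r$, its excess empirical risk is at most $C\alpha$.*

The bound $r$ is used only to set the learning rate, and $r=\infty$ is always allowed. We make no claim about running time for features with infinite support.

Let $a_j=(x_{1j},\dots,x_{nj})$ be the $j$-th column of the data. The idea is to keep coordinate $j$ with probability about $(\|a_j\|_1/\tau)^2$, where $\tau\approx\Lambda/\varepsilon$, while ignoring large entries that too few examples share. A kept coordinate is released together with its sampling probability, so it can be reweighted without bias.

A *level* is a number $s\in\{1,\frac12,\frac14,\dots\}$. Let $\psi(u)=u\,\mathbf 1\{1/n\le u\le1\}$, and let $\tau=C_0\Lambda/\varepsilon$ for a large absolute constant $C_0$. The noise distribution $\mathcal Z$ has density proportional to $e^{-V(z)}$, where $V(z)\ge0$ is defined by
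$$
\left(\frac{V(z)}{\Lambda}\right)^{1/4}+\frac{V(z)}{1+V(z)}=|z|. \tag{3}
$$

> **Algorithm 1: Private coordinate sampling**
>
> 1. Independently draw $U_j$ uniformly from $(0,1]$ and $Z_{j,s}\sim\mathcal Z$, for all coordinates $j$ and levels $s$. Let $\bar Z_{j,s}$ be $Z_{j,s}$ clamped to $[-3,3]$.
> 2. Set $v_i(j,s)=\psi(|x_{ij}|/s)\,\mathbf 1\{U_j\le s^2\}$ and $\lambda_{ij}=\big(1+\sum_{j'<j}\sum_s v_i(j',s)^4\big)^{-1}$.
> 3. Set $f_j(s)=\sum_i\lambda_{ij}\,\psi(|x_{ij}|/s)$. The pair $(j,s)$ *passes* if $f_j(s)/\tau+\bar Z_{j,s}\ge4$.
> 4. Let $s_j$ be the largest $s$ for which $(j,s)$ passes, or $0$ if there is none.
> 5. Return $S=\{j:U_j\le s_j^2\}$ and $(s_j)_{j\in S}$.

Let $I_j=\mathbf 1\{j\in S\}$. Let $\mathcal F_j$ be the $\sigma$-field generated by $U_1,\dots,U_{j-1}$ and all the noise variables $Z$. By construction,
$$
s_j\text{ is }\mathcal F_j\text{-measurable},\qquad I_j\text{ is }\mathcal F_{j+1}\text{-measurable},\qquad \mathbb E[I_j\mid\mathcal F_j]=s_j^2. \tag{4}
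$$
To measure the mass at the levels that failed, define
$$
F_j(s)=\sum_i\frac{|x_{ij}|}{s}\mathbf 1\{|x_{ij}|\le s\},\qquad \Gamma_j=\sup_{\text{levels }s>s_j}F_j(s),
$$
with $\Gamma_j=0$ if $s_j=1$.

**Lemma 3.2 (Sampling).** *Algorithm 1 is $(\varepsilon/2,\delta/2)$-DP. Moreover, $\mathbb E|S|\le(n/\tau)^2$, and $\mathbb E\,\Gamma_j^2\le C\tau^2$ for every $j$.*

The second stage works in $\mathbb R^S$. Define
$$
z_i=(x_{ij}/s_j)_{j\in S},\qquad \theta(w)=\sum_{j\in S}\frac{w_j}{s_j}e_j,\qquad G(w)=\mathcal L(\theta(w);D).
$$
Then $\langle\theta(w),x_i\rangle=\langle w,z_i\rangle$. The vectors $z_i$ can be long, so we truncate them when forming gradients.

> **Algorithm 2: DP-GD on the sampled coordinates, with parameter $\mu>0$**
>
> 1. Set $B=2\sqrt\Lambda$, $T=n^2$, $\sigma=20\kappa\sqrt T$, $\eta=1/(\mu T)$ and $w_0=0$.
> 2. Obtain $\tilde z_i$ from $z_i$ by zeroing the entries of absolute value above $1$. Set $\bar z_i=\tilde z_i\,\mathbf 1\{\|\tilde z_i\|_2\le B\}$.
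> 3. For $t=0,\dots,T-1$, choose $\ell'_{it}\in\partial\ell(\langle w_t,z_i\rangle;y_i)$ by a fixed rule, draw $b_t\sim\mathcal N(0,\sigma^2I_S)$, and set $w_{t+1}=w_t-\eta\big(\frac1n\sum_i\ell'_{it}\bar z_i+b_t\big)$.
> 4. Let $\bar w$ be the average of $w_0,\dots,w_{T-1}$ with weights proportional to $\omega_t=(1+2/T)^{-(t+1)}$. Return $\theta^{\rm priv}=\theta(\bar w)$.

Truncation changes each gradient by at most
$$
\beta=\max_{c\in[-1,1]^n}\Big\|\frac1n\sum_ic_i(z_i-\bar z_i)\Big\|_2 .
$$
The next lemma shows that this bias is small, and that the sampled coordinates can reproduce the predictions of any fixed comparator.

**Lemma 3.3 (Approximation).** *Suppose that $\kappa<1$, the rank is at most $r$, and $\|\theta^*\|_2\le1$. Then $\mathbb E\|z_i\|_2^2\le1$ and $\mathbb E\beta^2\le C\alpha^2$. Moreover, there is $w^*\in\mathbb R^S$, determined by $\theta^*$, the data and the coins of Algorithm 1, such that*
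$$
\mathbb E\|w^*\|_2^2\le1,\qquad \mathbb E\,\frac1n\sum_i\big|\langle w^*,z_i\rangle-\langle\theta^*,x_i\rangle\big|\le C\alpha .
$$

The last lemma adapts the potential argument of Song et al. [2021] to biased gradients.

**Lemma 3.4 (Descent).** *Fix the data and the output of Algorithm 1. Let $w^*\in\mathbb R^S$, let $M$ be an orthogonal projector on $\mathbb R^S$, and put $\zeta=\frac1n\sum_i\|(I-M)z_i\|_2$. Then $\bar w=\bar u+\nu$, where $\nu$ is a linear combination of the vectors $(I-M)b_t$ with data-independent coefficients, and*
$$
\mathbb E\Big[G(\bar w)-G(w^*)+\frac\mu2\|\bar u-w^*\|_2^2\Big]\le C\left(\mu\|w^*\|_2^2+\frac{\kappa^2(1+\operatorname{rank}M)+\beta^2+\kappa\zeta}{\mu}\right).
$$

The three lemmas are proved in Appendices A, B and C.

*Proof of Theorem 3.1.* If $\kappa\ge1$, return $0$, whose excess risk is at most $1=\alpha$. Otherwise run Algorithm 1, and then Algorithm 2 with $\mu=\alpha$.

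Given the output of Algorithm 1, each step of Algorithm 2 has sensitivity $2B/n$. Gaussian composition applies with $\rho=\varepsilon^2/(50\Lambda)$. Since $\ln(2/\delta)\le2\Lambda$, the second stage is $(\varepsilon/2,\delta/2)$-DP. Together with Lemma 3.2 this proves the first claim. The second follows from $n/\tau\le1/\kappa$ and the fact that a zero column never passes.

For the third claim, fix $\theta^*$ and take $w^*$ from Lemma 3.3. By Lipschitzness, $\mathbb E\,G(w^*)\le\mathcal L(\theta^*;D)+C\alpha$. If $\alpha=\sqrt r\kappa$, let $M$ project onto the span of the $z_i$. These are linear images of the $x_i$, so $\operatorname{rank}M\le r$, and $\zeta=0$. If $\alpha=\sqrt\kappa$, take $M=0$, so that $\mathbb E\zeta\le1$. In both cases the numerator in Lemma 3.4 has expectation $O(\alpha^2)$. Hence $\mathbb E[G(\bar w)-G(w^*)]\le C\alpha$. ∎

**Population risk:** Running the two stages on disjoint halves of the sample gives the upper bound in the next theorem. Both bounds are proved in Appendix D.

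**Theorem 3.5.** *Under the standing assumptions, for every convex $1$-Lipschitz loss and every $r$ there is an $(\varepsilon,\delta)$-DP algorithm with finitely supported outputs whose excess population risk is $O(\alpha+1/\sqrt n)$ on every distribution of rank at most $r$. For the absolute loss, every $(\varepsilon,\delta)$-DP algorithm with outputs in $\ell_2$ has excess population risk $\Omega(\alpha+1/\sqrt n)$ on some such distribution.*

### 3.2 Lower Bound via Ramsey's Theorem and Hilbert's Inequality

**Theorem 3.6.** *Let $\ell(u;y)=|u-y|$, and let $\mathcal A$ be $(\varepsilon,\delta)$-DP under the standing assumptions. Suppose that either*

1. *its features and outputs lie in $\ell_2$, or*
2. *they lie in $\mathbb R^p$, the output has expected support size at most $k$ on every input, and $p\ge k/\delta$, where $k\ge1$.*

*Then there are a data set $D$ of rank at most $r$ and a unit vector $\theta^*$ with $\mathcal L(\theta^*;D)=0$ such that*
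$$\mathbb E\,\mathcal L(\mathcal A(D);D)\ge\alpha/64.$$

The instance consists of $d$ blocks. Each has about $\Lambda/(8\varepsilon)$ examples that share one coordinate. A block is too small for the algorithm to announce its coordinate. In finite dimensions this need not matter, because the algorithm can put noise on all coordinates. In $\ell_2$ it cannot.

The algorithm could still hide one block using the locations of the others, for example by adding noise to all coordinates below the largest one in use. The next lemma rules out every strategy of this kind. Its use of Hilbert's inequality is the classical argument that triangular matrices have unbounded factorization norm [Kwapień and Pełczyński, 1970].

Call finite sets $J,J'\subset\mathbb N$ *adjacent* if $|J\setminus J'|\le1$ and $|J'\setminus J|\le1$.

**Lemma 3.7.** *Let $P_J$ be probability measures on $\ell_2$, indexed by the sets $J\subset\mathbb N$ of size $d-1$ or $d$. Let $K\ge1$, and suppose that $P_J(E)\le KP_{J'}(E)+\delta'$ for all events $E$ and all adjacent $J,J'$. Fix $t,\xi>0$, and put $E_j=\{\theta:|\theta_j|>t\}$. Then some $J$ of size $d$ satisfies*
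$$P_J(E_j)\le Kd(\delta'+\xi)\qquad\text{for all }j\in J.$$

*Proof.* For $J=\{j_1<\dots<j_d\}$, define $q_b(J)=P_{J\setminus\{j_b\}}(E_{j_b})$. Color $J$ by the vector $(\lfloor q_b(J)/\xi\rfloor)_{b\le d}$. There are finitely many colors. By the infinite Ramsey theorem, there are an infinite set $H\subset\mathbb N$ and numbers $q_b\ge0$ such that
$$q_b\le q_b(J)\le q_b+\xi\qquad\text{for all }b\le d\text{ and all }J\subset H\text{ with }|J|=d.$$

Fix $j_1,\dots,j_{d-1}$ and let $j_d\to\infty$ in $H$. The coordinates of every element of $\ell_2$ tend to zero, so $q_d(J)\to0$ by dominated convergence. Thus $q_d=0$.

We next show that $q_b\le q_{b+1}+\xi+\delta'$ for $b<d$. Choose from $H$, in increasing order, $b-1$ elements, then elements $h_1<\dots<h_N$, and then $d-b-1$ further elements. Let $J_0$ consist of the $d-2$ outer elements, and write $P_u=P_{J_0\cup\{h_u\}}$. In the set $J_0\cup\{h_u,h_v\}$, the element $h_v$ has position $b$ if $v<u$, and position $b+1$ if $v>u$. Therefore
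$$
P_u(E_{h_v})\ge q_b\quad(v<u),\qquad P_u(E_{h_v})\le q_{b+1}+\xi\quad(v>u).
$$

The positive part of the signed measure $P_u-KP_1$ has mass at most $\delta'$. Hence $P_u$ is the sum of a measure $f_u\,dP_1$ with $0\le f_u\le K$ and a nonnegative measure of mass at most $\delta'$. Put $A_{uv}=\int f_u\mathbf 1_{E_{h_v}}\,dP_1$. For $u>v$ we have $A_{uv}-A_{vu}\ge q_b-q_{b+1}-\xi-\delta'$. Applying Hilbert's inequality under the integral gives
$$
(q_b-q_{b+1}-\xi-\delta')\sum_{u>v}\frac1{u-v}\ \le\ \sum_{u\ne v}\frac{A_{uv}}{u-v}\ \le\ \pi KN .
$$
The sum on the left is at least $N(\ln N-1)$. Letting $N\to\infty$ proves the claim.

It follows that $q_b(J)\le(d-1)\delta'+d\xi$ for every $d$-subset $J$ of $H$. Finally, $P_J(E_{j_b})\le Kq_b(J)+\delta'\le Kd(\delta'+\xi)$. ∎

*Proof of Theorem 3.6.* We may assume that $\mathcal A$ first shuffles its input. This preserves the hypotheses, and a lower bound for the shuffled algorithm holds for the original on some ordering of the data. Set
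$$
m_0=\Big\lfloor\frac{\Lambda}{8\varepsilon}\Big\rfloor\ge\frac{\Lambda}{16\varepsilon},\qquad m=\min\{m_0,n\},\qquad d=\min\{r,\lfloor n/m\rfloor\}.
$$
For $|J|\le d$, let $D_J$ contain $m$ copies of $(e_j,1/\sqrt d)$ for each $j\in J$, padded with copies of $(0,0)$. If $|J|=d$, then $D_J$ has rank $d$, and the unit vector $\sum_{j\in J}e_j/\sqrt d$ has loss zero.

Let $P_J$ be the law of $\mathcal A(D_J)$, and take $t=1/(2\sqrt d)$. By group privacy, the inequality assumed in Lemma 3.7 holds with $K=\delta^{-1/8}$ and $\delta'=m\delta^{7/8}$. Note that
$$Kd\delta'\le n\delta^{3/4}\le\delta^{1/4}\le0.1 .$$

In case 1, Lemma 3.7 with small $\xi$ gives a set $J$ such that $P_J(E_j)\le1/2$ for all $j\in J$.

In case 2, choose a uniformly random $d$-subset $J$ of $[p]$ and a uniformly random $j\in J$. Given $J\setminus\{j\}$, the index $j$ is uniform over at least $p/2$ coordinates. Hence $\mathbb E\,P_{J\setminus\{j\}}(E_j)\le2k/p\le2\delta$, and $\mathbb E\,P_J(E_j)\le2K\delta+\delta'\le1/2$.

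In both cases, some $J$ of size $d$ has $\sum_{j\in J}P_J(E_j)\le d/2$. Outside $E_j$, every example of block $j$ has loss at least $1/(2\sqrt d)$. Using $d\ge\min\{r,n/(2m)\}$ and $m/n\ge\min\{1,\kappa/16\}$, we conclude that
$$
\mathbb E\,\mathcal L(\mathcal A(D_J);D_J)\ge\frac{m\sqrt d}{4n}\ge\frac14\min\left\{\frac{\sqrt r\,m}{n},\sqrt{\frac m{2n}}\right\}\ge\frac\alpha{64}.\qquad∎
$$

### 3.3 Interlude: Rényi Privacy and Basis-Free Algorithms

In $\mathbb R^p$, DP-GD satisfies Rényi differential privacy and commutes with rotations of the features. In $\ell_2$, neither property is compatible with private learning. The second part below formalizes the familiar observation that a model in the span of the data exposes the data [Chaudhuri et al., 2011].

**Proposition 3.8.** *Consider the absolute loss and an algorithm $\mathcal A$ with outputs in $\ell_2$.*

1. *Suppose that, for some $q>1$ and $\rho<\infty$, the Rényi divergence of order $q$ between the outputs on neighboring data sets is at most $\rho$. (This includes pure DP.) Then the supremum of the excess risk over data sets of rank one is at least $1$.*
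2. *Suppose that $\mathcal A$ is $(\varepsilon,\delta)$-DP, and that $\mathcal A(OD)$ has the law of $O\mathcal A(D)$ for every orthogonal operator $O$ applied to the features. Then its excess risk is at least $(1-n\delta)/\sqrt2$ on some data set of rank $n$.*

*Proof.* For the first part, let $P_j$ be the output law on $n$ copies of $(e_j,1)$, and let $P_0$ be the law on $n$ copies of $(0,0)$. For neighboring laws, Hölder's inequality gives $P(E)\le(e^\rho P'(E))^{1-1/q}$. Fix $t\in(0,1)$. Since $P_0(|\theta_j|>t)\to0$ as $j\to\infty$, applying this inequality $n$ times gives $P_j(|\theta_j|>t)\to0$. The supremum of the excess risk is thus at least $1-t$, for every such $t$.

For the second part, take an orthonormal basis of the infinite-dimensional orthogonal complement of the features. By equivariance, the coefficients of the output in this basis are identically distributed. They also tend to zero, so they vanish almost surely. Thus the output lies in the span of the features.

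Now let $x_i=(e_i+e_{n+1})/\sqrt2$ and $y_i=1/\sqrt2$. The vector $e_{n+1}$ has loss zero. If $x_i$ is replaced by $0$, then coordinate $i$ of the output vanishes almost surely. On the original data, the coefficient of $x_i$ in the output is therefore nonzero with probability at most $\delta$. With probability at least $1-n\delta$ the output is $0$, whose loss is $1/\sqrt2$. ∎

## A Proof of the Sampling Guarantee in Lemma 3.2

### A.1 The Noise Distribution

One example changes the relevant scores by a vector with $\ell_2$-norm $O(\sqrt\Lambda)$ and $\ell_4$-norm $O(1)$. Gaussian noise calibrated to the first bound would need a threshold of order $\Lambda^{3/2}/\varepsilon$. The distribution (3) uses the second bound to reduce this to $\Lambda/\varepsilon$.

**Lemma A.1.** *If $Z\sim\mathcal Z$, then $\Pr[|Z|>3]\le\delta^{16}$. Moreover, let $\mathbf Z$ have finitely many independent coordinates with law $\mathcal Z$, and let $h$ satisfy $\|h\|_4\le6$ and $\|h\|_2\le6\sqrt\Lambda$. If $C_0$ is large enough, then for every event $E$,*
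$$\Pr[\mathbf Z\in E]\le e^{\varepsilon/2}\Pr[\mathbf Z-h/\tau\in E]+\delta^2.$$

*Proof.* The constants $C$ in this proof do not depend on $C_0$, and we assume $C_0\ge60$.

By (3), $V\le1$ on $[-\frac12,\frac12]$, and $V(z)\ge\Lambda(|z|-1)_+^4$ everywhere. Hence $\int e^{-V}\ge1/e$, and
$$\Pr[|Z|>3]\le2e\int_2^\infty e^{-\Lambda u^4}du\le\delta^{16}.$$
For $Y=1+V(Z)$, the same bounds give $\mathbb E[Y^4e^{Y/2}]\le C\int e^{-V/4}\le C$. Differentiating (3) gives
$$|V'|\le\min\{4\Lambda^{1/4}V^{3/4},\ (1+V)^2\}.$$
In particular, $(1+V)^{1/4}$ is $\Lambda^{1/4}$-Lipschitz.

Consider one coordinate $h_k$ of the shift. Put
$$q=\tau/60\ge1,\qquad a=|h_k|/60,\qquad \Delta=V(Z+h_k/\tau)-V(Z).$$
Since $\Lambda^{1/4}|h_k|/\tau\le0.1$, we have $1+V\le(Y^{1/4}+0.1)^4\le2Y$ on the segment from $Z$ to $Z+h_k/\tau$. The two bounds on $V'$ then give
$$
q|\Delta|\le4aY^2,\qquad q|\Delta|\le8a\Lambda^{1/4}Y^{3/4}\le Y/2+C\Lambda a^4,
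$$
where the last step is Young's inequality.

By Taylor's theorem, $e^{q\Delta}\le1+q(1-e^{-\Delta})+(q\Delta)^2e^{q|\Delta|}$. Also $\mathbb Ee^{-\Delta}=1$, because $e^{-\Delta}$ is a likelihood ratio. Therefore
$$
\mathbb Ee^{q\Delta}\le1+16a^2e^{C\Lambda a^4}\,\mathbb E[Y^4e^{Y/2}]\le\exp\big(C(a^2+\Lambda a^4)\big).
$$

Let $\Delta_{\rm tot}$ be the sum of these variables over the coordinates. It is the log-likelihood ratio of the two laws, evaluated at $\mathbf Z$. Independence and the bounds on $h$ give $\mathbb Ee^{q\Delta_{\rm tot}}\le e^{C\Lambda}$. By Markov's inequality,
$$\Pr[\Delta_{\rm tot}>\varepsilon/2]\le\exp(C\Lambda-C_0\Lambda/120)\le\delta^2$$
for large $C_0$. This implies the claim. ∎

### A.2 The Influence of One Example

Put $h_i(j,s)=\lambda_{ij}v_i(j,s)$. This vector depends only on $x_i$ and $U=(U_j)_j$.

**Lemma A.2.** *We always have $\|h_i\|_4^4\le3$. Over the choice of $U$,*
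$$\mathbb E\lambda_{ij}^{-3}\le C,\qquad \Pr[\|h_i\|_2^2>13\Lambda]\le\delta^4,\qquad \mathbb E|\operatorname{supp}h_i|\le\tfrac43n^2 .$$

*Proof.* For fixed $j$, the nonzero values $v_i(j,s)$ are at most $1$ and belong to a geometric sequence of ratio $1/2$. Thus $c_j=\sum_sv_i(j,s)^4\le16/15$. It follows that $\lambda_{ij}\le3\lambda_{i,j+1}$, and
$$
\|h_i\|_4^4=\sum_j\lambda_{ij}^4c_j\le3\sum_j\lambda_{ij}\lambda_{i,j+1}c_j=3\sum_j(\lambda_{ij}-\lambda_{i,j+1})\le3 .
$$

The $c_j$ are independent, and $\mathbb Ec_j\le\sum_{s\ge|x_{ij}|}x_{ij}^4/s^2\le\frac43x_{ij}^2$. Since $e^c\le1+2c$ on $[0,16/15]$, we get $\mathbb E\exp(\sum_jc_j)\le e^{8/3}$. This bounds $\mathbb E\lambda_{ij}^{-3}$.

Similarly, the variables $d_j=\sum_sv_i(j,s)^2\le4/3$ are independent. Only levels in $[|x_{ij}|,n|x_{ij}|]$ contribute, so $\mathbb Ed_j\le(1+\log_2n)x_{ij}^2\le3\Lambda x_{ij}^2$. Since $e^d\le1+3d$ on $[0,4/3]$, we get $\mathbb E\exp(\|h_i\|_2^2)\le e^{9\Lambda}$. Markov's inequality gives the tail bound.

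Finally, the expected support size is at most $\sum_j\sum_{s\le n|x_{ij}|}s^2\le\frac43n^2$. ∎

### A.3 Proof of Lemma 3.2

*Privacy.* Call $(j,s)$ *active* if $U_j\le s^2$. A coordinate $j$ belongs to $S$ exactly when some active pair $(j,s)$ passes. In that case $s_j$ is the largest such $s$, since every level above an active level is active. Given $U$, the output is therefore a function of the noisy scores at active pairs. At these pairs, $f_j(s)=\sum_ih_i(j,s)$.

Replace one example, and let $h$ and $h'$ be its old and new vectors. Fix $U$ such that both have finite support and squared $\ell_2$-norm at most $13\Lambda$. By Lemma A.2 this excludes probability at most $2\delta^4$. Since $h,h'\ge0$, we have $\|h-h'\|_4^4\le6$ and $\|h-h'\|_2^2\le26\Lambda$.

The active scores agree outside $W=\operatorname{supp}h\cup\operatorname{supp}h'$. On $W$, replacing the clamped noise by the unclamped noise changes each output law by at most $|W|\delta^{16}$ in total variation. Apply Lemma A.1 on $W$, and average over $U$. This gives privacy with parameters $\varepsilon/2$ and
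$$
\delta^2+2\delta^4+(1+e^{1/2})\cdot\tfrac83n^2\delta^{16}\le\delta/2 .
$$

*Size.* If $(j,s)$ passes, then $\tau\le f_j(s)\le\|a_j\|_1/s$. Hence
$$
\mathbb E|S|=\sum_j\mathbb Es_j^2\le\sum_j\frac{\|a_j\|_1^2}{\tau^2}\le\frac n{\tau^2}\sum_j\|a_j\|_2^2\le\frac{n^2}{\tau^2}.
$$

*The moment of $\Gamma_j$.* Fix $u\ge2$. If no level has $F_j(s)>u$, then $\Gamma_j\le u$. Otherwise let $s$ be the largest such level, which is determined by the data. If $\Gamma_j>u$, then $s>s_j$. So $(j,s)$ fails, which forces $f_j(s)<7\tau$.

Let $\psi_i=\psi(|x_{ij}|/s)$ and $\Psi=\sum_i\psi_i$. The cutoff at $1/n$ removes total mass at most $1$, so $\Psi\ge F_j(s)-1\ge u/2$. By Jensen's inequality and Lemma A.2,
$$
\mathbb E\Big(\frac{\Psi}{f_j(s)}\Big)^3=\mathbb E\Big(\sum_i\frac{\psi_i}{\Psi}\lambda_{ij}\Big)^{-3}\le\sum_i\frac{\psi_i}{\Psi}\,\mathbb E\lambda_{ij}^{-3}\le C. \tag{5}
$$
Markov's inequality gives $\Pr[\Gamma_j>u]\le C(\tau/u)^3$. Integrating this tail gives $\mathbb E\Gamma_j^2\le C\tau^2$. ∎

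## B Proof of the Approximation Guarantee in Lemma 3.3

The only properties of Algorithm 1 used here are (4), the finiteness of $S$, and $\mathbb E\Gamma_j^2\le C\tau^2$. We interpret $I_j/s_j^2$ as $0$ when $s_j=0$.

### B.1 Two Consequences of Low Rank

**Lemma B.1.** *If the data have rank at most $r$ and $\|\theta\|_2\le1$, then*
$$
\sum_j\|a_j\|_\infty^2\le r,\qquad \sum_i\Big(\sum_{j:a_j\ne0}\frac{\theta_j^2x_{ij}^2}{\|a_j\|_1^2}\Big)^{1/2}\le C\sqrt r .
$$

*Proof.* Let $P$ project onto the span of the features. Then $|x_{ij}|=|\langle x_i,Pe_j\rangle|\le\|Pe_j\|_2$, and $\sum_j\|Pe_j\|_2^2\le r$. This proves the first bound.

For the second, it suffices to consider finitely many $j$. The columns span a subspace of $(\mathbb R^n,\|\cdot\|_1)$ of dimension at most $r$. Let $|\cdot|$ be the Hilbert norm on it given by John's theorem. Let $X=\sum_j\pm\theta_ja_j/\|a_j\|_1$, with independent uniform signs. By Khintchine's inequality in each coordinate, the sum to be bounded is at most $C\,\mathbb E\|X\|_1$. Finally,
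$$
(\mathbb E\|X\|_1)^2\le\mathbb E|X|^2=\sum_j\theta_j^2\frac{|a_j|^2}{\|a_j\|_1^2}\le r.\qquad∎
$$

### B.2 Small and Large Entries

Put $\tilde x_{ij}=x_{ij}\mathbf 1\{|x_{ij}|\le s_j\}$ and $R_j=\sum_i|x_{ij}-\tilde x_{ij}|$. Both are $\mathcal F_j$-measurable. If $s_j<1$, then
$$
\sum_i|\tilde x_{ij}|\le2s_j\Gamma_j. \tag{6}
$$
This is trivial for $s_j=0$, and otherwise follows from $F_j(2s_j)\le\Gamma_j$.

Each entry counted in $R_j$ has absolute value in $(s/2,s]$ for some level $s$ with $s_j<s<2\|a_j\|_\infty$. The entries at level $s$ sum to at most $sF_j(s)\le s\Gamma_j$. They also sum to at most $2\|a_j\|_2^2/s$. Summing the first bound over levels gives $R_j\le4\Gamma_j\|a_j\|_\infty$. Using the first bound for $s\le\|a_j\|_2/\sqrt{\Gamma_j}$ and the second for larger $s$ gives $R_j\le6\sqrt{\Gamma_j}\,\|a_j\|_2$.

By Lemma B.1 and $\sum_j\|a_j\|_2^2\le n$, we conclude that
$$
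\sum_j\mathbb ER_j^2\le C\min\{\tau^2r,\ \tau n\}\le Cn^2\alpha^2. \tag{7}
$$

### B.3 The Features and the Bias

By (4), $\mathbb E\|z_i\|_2^2=\sum_jx_{ij}^2\,\mathbb E[I_j/s_j^2]\le1$.

Next, let $W_i=\|\tilde z_i\|_2^2=\sum_jI_j\tilde x_{ij}^2/s_j^2$. The $j$-th term lies in $[0,1]$ and has conditional mean at most $x_{ij}^2$. Hence $\mathbb Ee^{W_i}\le e^{e-1}\le6$. Since $W_i\le e^{W_i/2}$, this gives
$$\mathbb E\big[W_i\mathbf 1\{W_i>B^2\}\big]\le6e^{-B^2/2}=6\delta^2.$$
By the triangle inequality,
$$
\beta\le\frac1n\Big(\sum_j\frac{I_jR_j^2}{s_j^2}\Big)^{1/2}+\frac1n\sum_i\sqrt{W_i}\,\mathbf 1\{W_i>B^2\}.
$$
Using (4), (7) and $\delta\le\alpha$, we obtain $\mathbb E\beta^2\le C\alpha^2$.

### B.4 The Comparator

Let $\chi_j=I_j/s_j^2-1$. If $s_j>0$, then given $\mathcal F_j$ this variable has mean $0$ and variance $s_j^{-2}-1$. In all cases $\mathbb E[|\chi_j|\mid\mathcal F_j]\le2$. The series below converge absolutely because $S$ is finite. The second-moment bounds for martingale sums pass to the limit by Fatou's lemma.

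*Case $\alpha=\sqrt r\kappa$.* Let $K_j=\mathbf 1\{0<\|a_j\|_\infty\le s_j\}$, and set $w_j^*=K_j\theta_j^*/s_j$ for $j\in S$. Then $\mathbb E\|w^*\|_2^2\le1$ by (4), and
$$
\langle w^*,z_i\rangle-\langle\theta^*,x_i\rangle=\sum_jK_j\theta_j^*x_{ij}\chi_j-\sum_j(1-K_j)\theta_j^*x_{ij}.
$$

The first sum is a martingale sum, and its terms with $s_j=1$ vanish. If $K_j=1$ and $s_j<1$, then (6) gives $s_j^{-2}\le4\Gamma_j^2/\|a_j\|_1^2$. The second moment of the first sum is therefore at most
$$C\tau^2\sum_{j:a_j\ne0}\frac{(\theta_j^*)^2x_{ij}^2}{\|a_j\|_1^2}.$$
By Lemma B.1, its expected absolute value, averaged over $i$, is at most $C\tau\sqrt r/n$.

If $K_j=0$ and $a_j\ne0$, then $s_j<\|a_j\|_\infty\le1$. By (6) and the first bound on $R_j$, we have $\|a_j\|_1\le6\Gamma_j\|a_j\|_\infty$. The second sum therefore contributes at most
$$\frac{C\tau}n\sum_j|\theta_j^*|\,\|a_j\|_\infty\le\frac{C\tau\sqrt r}n .$$
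Both contributions are $O(\alpha)$.

*Case $\alpha=\sqrt\kappa$.* Set $w_j^*=\theta_j^*/s_j$ for $j\in S$. Again $\mathbb E\|w^*\|_2^2\le1$, and
$$
\langle w^*,z_i\rangle-\langle\theta^*,x_i\rangle=\sum_j\theta_j^*\tilde x_{ij}\chi_j+\sum_j\theta_j^*(x_{ij}-\tilde x_{ij})\chi_j .
$$

The first sum is a martingale sum, and its terms with $s_j\in\{0,1\}$ vanish. For the other terms, (6) gives $\sum_i\tilde x_{ij}^2/s_j^2\le\sum_i|\tilde x_{ij}|/s_j\le2\Gamma_j$. The second moments of the first sum thus add up, over $i$, to at most $C\tau$. By Cauchy–Schwarz, its expected absolute value averaged over $i$ is at most $C\sqrt{\tau/n}\le C\alpha$.

The second sum contributes at most $\frac2n\sum_j|\theta_j^*|\,\mathbb ER_j$. This is $O(\alpha)$ by Cauchy–Schwarz and (7). ∎

## C Proof of the Descent Guarantee in Lemma 3.4

Let $g_t=\frac1n\sum_i\ell'_{it}z_i\in\partial G(w_t)$ and $\bar g_t=\frac1n\sum_i\ell'_{it}\bar z_i$. Then $\|g_t-\bar g_t\|_2\le\beta$ and $\|\bar g_t\|_2\le B$. Define
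$$u_t=w_t+\eta(I-M)\sum_{t'<t}b_{t'},$$
so that $u_{t+1}=u_t-\eta(\bar g_t+Mb_t)$. Write $\Phi_t=\mathbb E\|u_t-w^*\|_2^2$ and $\Delta_t=\mathbb E\,G(w_t)-G(w^*)$. Since $b_t$ is centered and independent of the past,
$$
\Phi_{t+1}\le\Phi_t-2\eta\,\mathbb E\langle\bar g_t,u_t-w^*\rangle+\eta^2(B^2+\sigma^2\operatorname{rank}M).
$$

By convexity,
$$
\langle\bar g_t,u_t-w^*\rangle\ge G(w_t)-G(w^*)-\frac1n\sum_i|\langle z_i,u_t-w_t\rangle|-\beta\|u_t-w^*\|_2 .
$$
Each $\langle z_i,u_t-w_t\rangle$ is a centered Gaussian with standard deviation at most $\eta\sigma\sqrt T\|(I-M)z_i\|_2$. Also $2\eta\beta\sqrt{\Phi_t}\le\Phi_t/T+T\eta^2\beta^2$. Combine these bounds, add $\Phi_t/T=\eta\mu\Phi_t$ to both sides, and obtain
$$
\Phi_{t+1}+2\eta\Big(\Delta_t+\frac\mu2\Phi_t\Big)\le\Big(1+\frac2T\Big)\Phi_t+\eta^2A,
$$
where $A=B^2+\sigma^2\operatorname{rank}M+T\beta^2+2\sigma\sqrt T\zeta$.

Multiply by $\omega_t\in[e^{-2},1]$ and sum over $t<T$. The terms $\omega_t\Phi_{t+1}$ and $\omega_t(1+2/T)\Phi_t$ telescope, which leaves
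$$
\frac{\sum_t\omega_t(\Delta_t+\frac\mu2\Phi_t)}{\sum_t\omega_t}\le\frac{e^2\mu}2\|w^*\|_2^2+\frac{A}{2\mu T}.
$$
Here $A/T\le4\kappa^2+400\kappa^2\operatorname{rank}M+\beta^2+40\kappa\zeta$. Let $\bar u$ be the weighted average of the $u_t$, and let $\nu=\bar w-\bar u$. Jensen's inequality for $G$ and for the squared norm completes the proof. ∎

## D Proof of the Population Bounds in Theorem 3.5

### D.1 Upper Bound

Changing the sample size by a constant factor changes the claimed bound by a constant factor. We may therefore work with $2n$ examples, and we may assume $\kappa<1$. Subtracting $\ell(0;y)$ from the loss does not affect excess risk, so we also assume $\ell(0;y)=0$.

Split the examples at random into halves $D_1$ and $D_2$. Run Algorithm 1 on $D_1$, and Algorithm 2 on $D_2$ with $\mu=\alpha+1/\sqrt n$. Privacy and finite support follow as in Theorem 3.1.

*The sampled coordinates serve both halves.* Condition on the $2n$ examples. Define $a_j$, $F_j$ and $\Gamma_j$ using all of them, and include the random split in $\mathcal F_1$. Then (4) still holds.

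Fix $u\ge4$, and let $s$ be the largest level with $F_j(s)>u$, if there is one. The numbers $\psi(|x_{ij}|/s)\in[0,1]$ sum to at least $u-2\ge u/2$ over all $2n$ examples. The Chernoff bound remains valid for sampling without replacement [Hoeffding, 1963]. So their sum over $D_1$ is at least $u/8$, except with probability $e^{-u/32}$. Applying (5) conditionally on the split gives
$$\Pr[\Gamma_j>u]\le e^{-u/32}+C(\tau/u)^3.$$
Hence $\mathbb E\Gamma_j^2\le C\tau^2$, and Appendix B applies to all $2n$ examples. Restricting the averages to $D_2$ costs at most a factor of two in $\beta$ and in the prediction error. Thus the conclusions of Lemma 3.3 hold for $D_2$.

*Optimization.* Fix $\theta^*$ in the unit ball, and let $G$ be the empirical objective on $D_2$. If $\alpha=\sqrt r\kappa$, let $M$ project onto the image, under $x\mapsto(x_j/s_j)_{j\in S}$, of the span of the support of the feature distribution. Otherwise let $M=0$. In both cases $M$ does not depend on $D_2$.

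We apply Lemmas 3.3 and 3.4 as in Theorem 3.1, and use $\|\bar u\|_2^2\le2\|\bar u-w^*\|_2^2+2\|w^*\|_2^2$. Writing $\mathcal L_{\rm pop}$ for the population risk, we get
$$
\mathbb E\Big[G(\bar w)+\frac\mu4\|\bar u\|_2^2\Big]\le\mathcal L_{\rm pop}(\theta^*)+C\mu. \tag{8}
$$

*Generalization.* We use the contraction principle with an offset [Meir and Zhang, 2003]. For independent uniform signs $\epsilon_i$, $1$-Lipschitz functions $\varphi_i$, and arbitrary functions $h_i$ and $c$, it states that
$$\mathbb E\sup_u\Big[\sum_i\epsilon_i\varphi_i(h_i(u))+c(u)\Big]\le\mathbb E\sup_u\Big[\sum_i\epsilon_ih_i(u)+c(u)\Big].$$

Condition on $D_1$, the coins of Algorithm 1 and the vectors $b_t$. Then $\nu$ is fixed, and the pairs $(z_i,y_i)$ from $D_2$ are i.i.d. Let $G_{\rm pop}(w)=\mathcal L_{\rm pop}(\theta(w))$. Symmetrization and contraction give
$$
\begin{aligned}
\mathbb E\sup_u\Big[(G_{\rm pop}-G)(u+\nu)-\frac\mu4\|u\|_2^2\Big]
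&\le\mathbb E\sup_u\Big[\frac2n\sum_i\epsilon_i\langle u,z_i\rangle-\frac\mu4\|u\|_2^2\Big]\\
&=\frac{4\,\mathbb E\|z_1\|_2^2}{\mu n}.
\end{aligned}
$$
After removing the conditioning, the right side is at most $4/(\mu n)\le4\mu$. Taking $u=\bar u$ and adding (8) gives $\mathbb E\,\mathcal L_{\rm pop}(\theta^{\rm priv})\le\mathcal L_{\rm pop}(\theta^*)+C\mu$.

### D.2 Lower Bound

The term $\Omega(1/\sqrt n)$ is the classical two-point bound, which holds without privacy. It uses $x=e_1$ and labels in $\{-1,1\}$ with mean $\pm1/(4\sqrt n)$.

For the term $\Omega(\alpha)$, keep $m_0$, $m$, $d$, $K$ and $t$ from the proof of Theorem 3.6, and put $c=e^{-17}$. For $|J|\le d$, consider the distribution that gives mass $cm/n$ to $(e_j,1/\sqrt d)$ for each $j\in J$, and the remaining mass to $(0,0)$. Let $P_J$ be the output law on $n$ independent draws.

For adjacent $J$ and $J'$, the samples can be coupled so that the number of differing examples is at most a $\mathrm{Binomial}(n,cm/n)$ variable. This variable is at most $n$, and it exceeds $m_0$ with probability at most $(ec)^{m_0}=e^{-16m_0}\le\delta$. By group privacy, Lemma 3.7 applies with $\delta'=m\delta^{7/8}+\delta$, for which $Kd\delta'\le0.2$.

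We obtain a set $J$ of size $d$ with $P_J(E_j)\le1/2$ for all $j\in J$. A unit vector has population risk zero on the corresponding distribution. The algorithm has expected population risk at least $cm\sqrt d/(4n)\ge c\alpha/64$. ∎
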